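\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Av}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{The critical number of covariates for Dirichlet kernel density estimation with missing data}
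\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pointwise estimation of a density on the $d$-dimensional simplex is studied when the responses are missing at random given $p$ continuous covariates. Baraket, Daayeb, Khardani, Lyu and Ouimet showed that estimating the propensity score leaves the normal limit of the inverse probability weighted Dirichlet kernel estimator unchanged if $p<d$. Under the same smoothness assumptions, and for an unknown covariate support with Lipschitz boundary, we construct an estimator that has this limit whenever $p<2d+4$. It corrects the weights at a sequence of covariate resolutions and pairs the finer corrections with wider Dirichlet kernels. The value $2d+4$ is critical: above it, every estimator fails to have the limit under some fixed distribution, and the minimax rate is $n^{-4/(p+4)}$. More generally, suppose that the propensity score and the covariate density have smoothness $\alpha$, and that the conditional density has smoothness $\beta\le\alpha$ in the covariates and $\lambda\in[1,2]$ in the response. The critical dimension is then $(\alpha+\beta)(d+2)-d\beta/\lambda$, and the pointwise minimax risk is determined up to a constant factor for every $p$.
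\end{abstract}

\section{Introduction}\label{sec:intro}

A composition records how a whole is divided among its parts, as with the proportions of cell types in a blood sample or of minerals in a rock. Its sample space is a simplex \cite{Aitchison1986}, near whose boundary ordinary kernel density estimators are biased. Aitchison and Lauder \cite{AitchisonLauder1985} proposed smoothing with Dirichlet densities instead. The asymptotic theory of the Dirichlet kernel density estimator (KDE) is developed in \cite{OuimetTolosana2022}, and its minimax properties in \cite{Bertin2023}.

When some responses are missing at random (MAR), a KDE can be repaired by weighting each observed response by the reciprocal of its propensity score; see, e.g., \cite{Dubnicka2009}. Baraket et al.\ \cite{Baraket2026} studied this inverse probability weighted (IPW) Dirichlet KDE. With known propensity scores, their \emph{pseudo estimator} is asymptotically normal at the rate $n^{-2/(d+4)}$, where $d$ is the dimension of the simplex. Their main result \cite[Theorem~4.8]{Baraket2026} gives the same limit with Nadaraya--Watson propensity estimates, provided that the number $p$ of covariates is smaller than $d$. For three-part compositions, this allows one covariate. For $p\ge d$ they suggest assuming more smoothness, and they refer to work of Alwadeai et al.\ on beta kernels for that approach \cite[Remark~1]{Baraket2026}.

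The same problem appears in causal inference as counterfactual density estimation. The doubly robust methods of \cite{KimKimKennedy2018,KennedyBalakrishnanWasserman2023,Ham2024,Kim2026} have a remainder bounded by the product of the errors in the propensity score and in an outcome regression. The assumptions of \cite[Theorem~4.8]{Baraket2026} put no smoothness on that regression, so they provide no rate for the second factor. For the \emph{mean} of a MAR response, Robins et al.\ \cite{Robins2008,Robins2009,Robins2017} obtained minimax rates by means of higher-order influence functions; related estimators based on undersmoothing and separate folds appear in \cite{NeweyRobins2018,McClean2024}. Kennedy et al.\ \cite{Kennedy2024} and Hou and Li \cite{HouLi2026} localized second-order corrections to estimate a conditional treatment effect at a point. They use one localization bandwidth for the whole correction. In the present problem, the error bounds for that choice reach only $p<d+4$; see Remark~\ref{rem:comparison}.

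This paper shows that the critical dimension is $p=2d+4$. Below it, a feasible estimator has the bias, variance and normal limit of the pseudo estimator, with no added smoothness. Three-part compositions can thus be handled with seven covariates. Above it, no estimator has this limit under all distributions in the model. Both facts are special cases of results for a family of H\"older models, in each of which we find the critical dimension and the minimax rate.

The gain comes from letting the Dirichlet bandwidth depend on the covariate resolution. The correction to the weights at a fine resolution is noisy, but its mean is small. It can therefore be paired with a wide Dirichlet kernel, which reduces its variance and adds little bias. Trading resolution in one variable against resolution in another is the principle of sparse grids \cite{BungartzGriebel2004}. Our expansion around a pilot estimator follows \cite{KerkyacharianPicard1996,Robins2008}, and our lower bounds adapt the random-sign mixtures of \cite{BirgeMassart1995,Robins2009}.

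Section~\ref{sec:def} defines the estimators, Section~\ref{sec:ass} lists the assumptions, and Section~\ref{sec:main} states the results. Open questions are discussed in Section~\ref{sec:outlook}. The proofs are in Section~\ref{sec:proofs} and rely on the lemmas of Section~\ref{sec:lemmas}.

\section{Definitions and notation}\label{sec:def}

Let $\Sd=\{y\in[0,1]^d: y_1+\dots+y_d\le1\}$, and write $y_{d+1}=1-y_1-\dots-y_d$. An interior point $s$ of $\Sd$ is fixed throughout. The Dirichlet kernel at $s$ with bandwidth $b\in(0,1]$ is the density
\[
\kappa_b(y)=\frac{\Gamma(1/b+d+1)}{\prod_{i=1}^{d+1}\Gamma(s_i/b+1)}\prod_{i=1}^{d+1}y_i^{s_i/b},\qquad y\in\Sd .
\]

The covariate $X$ has density $g$ on an open set $\XX\subset\R^p$. The response $Y\in\Sd$ has conditional density $f(y\mid x)$ and marginal density $f(y)$. The indicator $\delta\in\{0,1\}$ satisfies the MAR condition $\PP(\delta=1\mid X,Y)=\pi(X)$. We observe $n$ independent copies of $(X,\delta,\delta Y)$, and an \emph{estimator} is any measurable function of these. Put $u=g\pi$ and $w=1/\pi=g/u$. The pseudo estimator of \cite{Baraket2026} is
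\[
\widetilde f_{n,b}(s)=n^{-1}\sum_{i=1}^n\delta_i\,w(X_i)\,\kappa_b(Y_i).
\]
Its asymptotic bias and variance involve
\begin{gather*}
\phi(s)=\sum_{i=1}^d\{1-(d+1)s_i\}\partial_if(s)+\frac12\sum_{i,j=1}^d s_i(\ind_{\{i=j\}}-s_j)\partial_i\partial_jf(s),\\
\psi(s)=\Big\{(4\pi)^d\prod_{i=1}^{d+1}s_i\Big\}^{-1/2},\qquad \zeta(s)=\EE[w(X)-1\mid Y=s].
\end{gather*}

\paragraph{Smoothness and rates.}
For a function $F$ on $\XX$ or $\Sd$, let $|F|_0=\sup|F|$. For $\tau>0$ and $k=\lceil\tau\rceil-1$, let $|F|_\tau$ be the least constant that bounds all partial derivatives of order at most $k$ and is a H\"older constant of exponent $\tau-k$ for those of order $k$ along every segment contained in the domain. Fix indices
\[
\alpha>0,\qquad 0\le\beta\le\alpha,\qquad 1\le\lambda\le2,
\]
and define
\begin{equation}\label{eq:rates}
\gamma=\alpha+\beta,\quad D=\frac{p+d\beta/\lambda}{\gamma},\quad r_n=n^{-2/(d+4)},\quad \rho_n=n^{-2/(D+2)},\quad p^\star=\gamma(d+2)-\frac{d\beta}{\lambda}.
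\end{equation}
Thus $\rho_n=\oo(r_n)$ if and only if $p<p^\star$. The setting of \cite{Baraket2026} is $(\alpha,\beta,\lambda)=(2,0,1)$.

\paragraph{Covariate kernels.}
To avoid bias at the boundary of $\XX$, we smooth over cones that point inward. A \emph{cone field} consists of a radius $\varrho>0$ and a bounded measurable map $\nu:\R^p\to\R^p$. Let $B_x$ be the open ball with center $\nu(x)$ and radius $\varrho$, and let $\mathcal C(x)=\{x+tz:0<t\le1,\ z\in B_x\}$. The field is \emph{admissible} if $\mathcal C(x)\subseteq\XX$ for all $x\in\XX$. Let $R_x$ be the unique polynomial of degree at most $\lceil\alpha\rceil-1$ such that $\int_{B_x}R_xF=F(0)$ for every polynomial $F$ of degree at most $\lceil\alpha\rceil-1$. For $h\in(0,1]$, set
\[
K_h(x,x')=h^{-p}(R_x\ind_{B_x})\Big(\frac{x'-x}{h}\Big),\qquad K_hF(x)=\int K_h(x,x')F(x')\rd x'.
\]
Unless stated otherwise, a fixed admissible field is used. Lemma~\ref{lem:cone} shows that one exists and can be selected from the data.

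\paragraph{Bandwidths.}
Let $\bar D=\max(D,d+1)$ and
\[
\Delta=n^{-2/(\bar D+2)},\qquad h_j=2^{-j}n^{-1/(2\alpha+p)},\qquad J=\min\{j\ge0:h_j^\gamma\le\Delta\}.
\]
The covariate bandwidth $h_j$ is paired with the Dirichlet bandwidth $b_j$, where $b_0=b$ and
\begin{equation}\label{eq:bj}
b_j=\max(b,\ell_j^2),\qquad \ell_j=h_J^{\beta/\lambda}\,2^{-\vartheta(J-j)},\qquad \vartheta=\frac{\alpha}{\lambda}+\frac{\gamma}{2d},\qquad 1\le j\le J.
\end{equation}

\paragraph{The feasible estimator.}
Split the sample into folds $I_0,\dots,I_4$ whose sizes differ by at most one, and let $\Av_l$ denote the average over the observations in $I_l$. The pilot estimators are
\[
\bar g(x)=\Av_4[K_{h_0}(x,X)],\qquad \bar u(x)=\max\{\Av_4[\delta K_{h_0}(x,X)],\,1/n\},\qquad \bar w=\bar g/\bar u .
\]
For $j\ge0$, define
\[
\hat e_j(x)=\frac{\Av_1[\{1-\bar w(x)\delta\}K_{h_j}(x,X)]}{\bar u(x)},\qquad Z_{1,j}=\hat e_j-\hat e_{j-1},\qquad \hat e_{-1}=0.
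\]
The plug-in IPW term and its multiscale correction are
\begin{equation}\label{eq:T01}
T_0=\Av_0[\delta\,\bar w(X)\kappa_b(Y)],\qquad T_1=\sum_{j=0}^J\Av_0[\delta\,Z_{1,j}(X)\kappa_{b_j}(Y)].
\end{equation}
If $\beta=0$, put $T=T_0+T_1$. This is all that is needed in the setting of \cite{Baraket2026}, and it involves $\XX$ only through the cone field.

If $\beta>0$, the set $\XX$ is taken as known, and $T=T_0+T_1+T_2+T_3$, with the following two terms. Let $\hat m_{h,b'}(x)=\Av_0[\delta\kappa_{b'}(Y)K_h(x,X)]$ and
\[
T_2=\Av_1\Big[\frac{1-\bar w(X)\delta}{\bar u(X)}\,\hat m_{h_J,b_J}(X)\Big]-\int_\XX\hat e_J\,\hat m_{h_J,b_J}.
\]
For $l\in\{2,3\}$ and $j\ge0$, let $\hat z_{l,j}(x)=1-\Av_l[\delta K_{h_j}(x,X)]/\bar u(x)$ and $Z_{l,j}=\hat z_{l,j}-\hat z_{l,j-1}$, with $\hat z_{l,-1}=0$. Put $\Delta'=\Delta/(\log n)^3$. To a vector $\mathbf j=(j_1,\dots,j_k)$ of nonnegative integers, associate the numbers
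\begin{equation}\label{eq:al}
a_l=h_{j_l}^\alpha\quad(1\le l\le k),\qquad a_0=\Delta'/(a_1\cdots a_k).
\end{equation}
Let $\mathcal J_k$ be the set of those $\mathbf j$ for which $a_0<1$. For $\mathbf j\in\mathcal J_k$, let $Z_{0,\mathbf j}=\hat m_{H_0,b'}$ with $H_0=a_0^{1/\beta}$ and $b'=\max(b,a_0^{2/\lambda})$. Then
\[
T_3=\sum_{k=2}^3\ \sum_{\mathbf j\in\mathcal J_k}\int_\XX Z_{0,\mathbf j}\prod_{l=1}^kZ_{l,j_l}.
\]

In both cases, compute $T$ under the five cyclic relabelings of the folds, and average the five values with weights $|I_0|/n$. The positive part of this average is the \emph{feasible estimator} $\hat f_{n,b}(s)$.

\paragraph{Conventions.}
We write $A\ll B$ or $A=\OO(B)$ if $|A|\le CB$ for all large $n$, and $A\asymp B$ if $A\ll B\ll A$. The constant and the threshold on $n$ may depend on $s$, $d$, $p$, $\alpha$, $\beta$, $\lambda$, $\XX$, the cone field, the bound $L$ below, and other quantities declared fixed. They do not otherwise depend on the distribution. For a random variable $U$, $\|U\|_2=(\EE U^2)^{1/2}$. Convergence in law is written $\rightsquigarrow$.

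\section{Assumptions}\label{sec:ass}

Given $\XX$ and $L<\infty$, let $\cP$ be the class of MAR distributions that satisfy the following conditions.
\begin{enumerate}[label=(H\arabic*),itemsep=0pt]
\item\label{H1} The set $\XX$ is bounded and open. Near each boundary point it is, after a rotation, the region above the graph of a Lipschitz function.
\item\label{H2} On $\XX$, we have $g\ge1/L$, $\pi\ge1/L$, $|g|_\alpha\le L$ and $|\pi|_\alpha\le L$.
\item\label{H3} The marginal density $f$ belongs to $C^2(\Sd)$, and $|f|_2\le L$.
\item\label{H4} For all $x\in\XX$ and $y\in\Sd$, we have $|f(\cdot\mid x)|_\lambda\le L$ and $|f(y\mid\cdot)|_\beta\le L$.
\end{enumerate}

For $(\alpha,\beta,\lambda)=(2,0,1)$, conditions \ref{H2}--\ref{H4} hold for some $L$ under (A3)--(A6) and (B2) of \cite{Baraket2026}, which are the distributional assumptions of their Theorem~4.8. Those assumptions say that $f\in C^2(\Sd)$; that $g$ and $\pi$ are bounded away from zero on a bounded support, where they have bounded continuous derivatives up to order two; and that $f(\cdot\mid x)$ is bounded and Lipschitz, uniformly in $x$.

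The boundary condition \ref{H1} is an addition. It holds for all bounded convex open sets and all bounded smooth domains. No boundary condition is stated in \cite{Baraket2026}, where the interior bias bound for the Nadaraya--Watson estimator is applied on the whole support.

\section{Main results}\label{sec:main}

\subsection{Results for the pseudo estimator}

The benchmark is the following result of Baraket et al.\ \cite[Propositions~4.1--4.2 and Theorem~4.4]{Baraket2026}. A short proof is included because we also need the uniform bound.

\begin{proposition}[Known propensity scores]\label{prop:pseudo}
Suppose that \ref{H1}--\ref{H4} hold. Then $\|\widetilde f_{n,b}(s)-f(s)\|_2\ll b+(nb^{d/2})^{-1/2}$. If $f(s)>0$ and $b\sim cr_n$ for some $c>0$, then
\begin{equation}\label{eq:mse}
\EE[\{\widetilde f_{n,b}(s)-f(s)\}^2]=n^{-1}b^{-d/2}\psi(s)f(s)\{1+\zeta(s)\}+b^2\phi(s)^2+\oo(r_n^2)
\end{equation}
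and
\[
n^{1/2}b^{d/4}\{\widetilde f_{n,b}(s)-f(s)-b\phi(s)\}\rightsquigarrow\mathcal N\big(0,\psi(s)f(s)\{1+\zeta(s)\}\big).
\]
\end{proposition}

\subsection{Results for the feasible estimator}

\begin{proposition}[Distance to the pseudo estimator]\label{prop:distance}
Fix $c_0>0$. There is an $\eta>0$ such that, uniformly over $\cP$ and over $b\in[c_0r_n,1]$,
\[
\|\hat f_{n,b}(s)-\widetilde f_{n,b}(s)\|_2\ll\rho_n+n^{-\eta}r_n .
\]
\end{proposition}

The two propositions and the triangle inequality give the mean squared error.

\begin{corollary}[Mean squared error]\label{cor:mse}
For every $p$, the choice $b=\max(r_n,\rho_n)$ yields
\[
\sup_{\cP}\EE[\{\hat f_{n,b}(s)-f(s)\}^2]\ll r_n^2+\rho_n^2 .
\]
If $p<p^\star$, $f(s)>0$ and $b\sim cr_n$, then the expansion \eqref{eq:mse} also holds for $\hat f_{n,b}(s)$.
\end{corollary}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Suppose that \ref{H1}--\ref{H4} hold, that $f(s)>0$, and that $b\sim cn^{-2/(d+4)}$ for some $c>0$. If
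\[
p<p^\star=(\alpha+\beta)(d+2)-d\beta/\lambda,
\]
then
\begin{equation}\label{eq:clt}
n^{1/2}b^{d/4}\,\frac{\hat f_{n,b}(s)-f(s)-b\phi(s)}{\sqrt{\psi(s)f(s)\{1+\zeta(s)\}}}\rightsquigarrow\mathcal N(0,1).
\end{equation}
For $\beta=0$, this remains true with the data-driven cone field of Lemma~\ref{lem:cone}. The estimator then requires no knowledge of $\XX$ or $L$.
\end{theorem}

\subsection{Results for arbitrary estimators}

In the next theorem, the estimators may depend on $\XX$ and on all parameters of $\cP$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\XX$ satisfy \ref{H1} and have volume $|\XX|$. Let $L>\max(2,d!,|\XX|,1/|\XX|)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $p$,
\[
\inf_{\hat\theta_n}\sup_{\cP}\|\hat\theta_n-f(s)\|_2\asymp n^{-\frac{2}{d+4}}+n^{-\frac{2(\alpha+\beta)}{2(\alpha+\beta)+p+d\beta/\lambda}} .
\]
\item Let $b\sim cr_n$ with $c>0$. Estimators $\hat\theta_n$ satisfying
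\begin{equation}\label{eq:equiv}
\sup_{\cP}\PP\big(|\hat\theta_n-\widetilde f_{n,b}(s)|>a r_n\big)\to0\quad\text{for every }a>0
\end{equation}
exist if and only if $p<p^\star$.
\item Let $p\ge p^\star$. For any estimators $\hat\theta_n$ and any positive numbers $\tau_n\to0$, there is a distribution in $\cP$, not depending on $n$, under which $f(s)>0$ and
\[
\limsup_{n\to\infty}\PP\big(|\hat\theta_n-f(s)|\ge\tau_n\rho_n\big)\ge1/8 .
\]
If $\alpha=2$, it can be chosen with $g,\pi\in C^2(\XX)$.
\end{enumerate}
\end{theorem}

Now take $(\alpha,\beta,\lambda)=(2,0,1)$, and use $\tau_n=(r_n/\rho_n)^{1/2}$ in part (iii) when $p>p^\star$. This gives the following strengthening of \cite[Theorem~4.8]{Baraket2026}.

\begin{corollary}[The critical dimension $2d+4$]\label{cor:main}
Consider the distributions that satisfy \textup{(A3)--(A6)} and \textup{(B2)} of \cite{Baraket2026}, condition \ref{H1}, and $f(s)>0$. Let $b\sim cn^{-2/(d+4)}$.
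\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item If $p<2d+4$, a single sequence of estimators satisfies \eqref{eq:clt} under all these distributions.
\item If $p>2d+4$, then for every sequence of estimators $\hat\theta_n$ there is one of these distributions under which $n^{2/(d+4)}\{\hat\theta_n-f(s)\}$ is not tight. In particular, \eqref{eq:clt} fails for $\hat\theta_n$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:comparison}
Requiring the propensity error $n^{-\alpha/(2\alpha+p)}$ to be $\oo(r_n)$, as in \cite{Baraket2026}, gives $p<\alpha d/2$. Correcting the weights with one Dirichlet bandwidth, $b_j\equiv b$, leads to the bias bound $h_J^\gamma$ and the added variance bound $n^{-2}h_J^{-p}b^{-d/2}$. Both can be made negligible only if $p<\gamma(d+4)/2$. The table compares these conditions with the sharp one. Its last row includes all conditional densities with bounded derivatives up to order two in $(x,y)$.
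\begin{center}
\begin{tabular}{cccc}
\toprule
$(\alpha,\beta,\lambda)$ & plug-in bound & one-bandwidth bound & Theorem~\ref{thm:clt}\\
\midrule
$(2,0,1)$ & $p<d$ & $p<d+4$ & $p<2d+4$\\
$(\alpha,0,1)$ & $p<\alpha d/2$ & $p<\alpha(d+4)/2$ & $p<\alpha(d+2)$\\
$(2,1,1)$ & $p<d$ & $p<3d/2+6$ & $p<2d+6$\\
$(2,2,2)$ & $p<d$ & $p<2d+8$ & $p<3d+8$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\begin{remark}
Without the term $d\beta/\lambda$, the rate $\rho_n$ would be the one found for a MAR mean in \cite{Robins2008,Robins2009}. For $\beta=0$, the lower bound $\rho_n$ is therefore essentially theirs. What Proposition~\ref{prop:distance} shows in that case is that localizing at $s$ adds nothing to the cost of estimating the weights. For $\beta>0$, localization has the same cost as $d\beta/\lambda$ further covariates.
\end{remark}

\section{Summary and outlook}\label{sec:outlook}

The IPW Dirichlet KDE with known propensity scores can be matched to first order, uniformly over the model, exactly when $p<p^\star$. Under the smoothness assumptions of \cite{Baraket2026}, this extends asymptotic normality from $p<d$ to $p<2d+4$. The extension uses a new estimator, and nothing is claimed about the Nadaraya--Watson plug-in for $p\ge d$.

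At $p=p^\star$, the rate $r_n$ is still attained, while \eqref{eq:equiv} is impossible. We have not determined whether \eqref{eq:clt} can hold there under each fixed distribution. The case $\beta>\alpha$ is also not covered; the results of \cite{HouLi2026} suggest that the roughness of $g$ may then affect the rate. Other natural questions concern adaptation to $(\alpha,\beta,\lambda)$ and points on the boundary of the simplex. Finally, our results are asymptotic, and the finite-sample performance of the estimator remains to be studied.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:pseudo}}

By the MAR condition,
\[
\EE[\delta w(X)\kappa_b(Y)]=\int\kappa_bf,\qquad \EE[\{\delta w(X)\kappa_b(Y)\}^2]=\int\kappa_b^2G,
\]
where $G(y)=\int_\XX f(y\mid x)g(x)w(x)\rd x$. We have $|G|_1\ll1$ and, if $f(s)>0$, $G(s)=f(s)\{1+\zeta(s)\}$. Lemma~\ref{lem:dirichlet} now gives the uniform bound, the bias $b\phi(s)+\oo(b)$, and the variance $n^{-1}b^{-d/2}\{\psi(s)G(s)+\oo(1)\}$. This proves \eqref{eq:mse}. The $n$ summands are $\OO(b^{-d/2})$, which is of smaller order than the standard deviation of their sum because $nb^{d/2}\to\infty$. Lindeberg's theorem gives the limit. \qed

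\subsection{Proof of Proposition~\ref{prop:distance}}

Let $\widetilde T=\Av_0[\delta w(X)\kappa_b(Y)]$. Its weighted average over the five relabelings is $\widetilde f_{n,b}(s)\ge0$, so it suffices to bound $\|T-\widetilde T\|_2$. A prime on $\EE$, $\Var$ or $\Cov$ denotes conditioning on the pilot fold $I_4$. With the seminorm $N(U)=(\EE\,\Var'U)^{1/2}$, we have
\begin{equation}\label{eq:split}
\|T-\widetilde T\|_2\le\|\EE'(T-\widetilde T)\|_2+N(T-\widetilde T).
\end{equation}
Put $\e=h_0^\alpha$, and let $L_n$ denote a fixed power of $\log n$ that may change from line to line. We use throughout that
\begin{equation}\label{eq:basic}
(nh_0^p)^{-1}=\e^2,\qquad n^{-2}=\Delta^{\bar D+2},\qquad n^{-1}b^{-d/2}\ll r_n^2,\qquad J\ll\log n .
\end{equation}

\emph{Step 1: the pilot.}
Lemma~\ref{lem:kernel} and Rosenthal's inequality give, for every fixed $q\ge2$,
\[
\sup_{x\in\XX}\EE\big[|\bar g(x)-g(x)|^q+|\bar u(x)-u(x)|^q\big]\ll h_0^{\alpha q}+(nh_0^p)^{-q/2}+(nh_0^p)^{1-q}\ll\e^q .
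\]
Here the truncation of $\bar u$ only reduces its error, because $1/n\le L^{-2}\le u$ for large $n$. Since $\e$ is a negative power of $n$, Markov's inequality shows that $\PP\{\bar u(x)<u(x)/2\}$ decays faster than every power of $n$, uniformly in $x$. As $\bar u\ge1/n$, every moment of $1/\bar u(x)$ is bounded. For a large fixed $C_0$, define
\[
\Lambda=C_0(1+|\bar w|)(1+1/\bar u)\{1+(|\bar g-g|+|\bar u-u|)/\e\}.
\]
By H\"older's inequality,
\begin{equation}\label{eq:Lambda}
\sup_{x\in\XX}\EE[\Lambda(x)^q]\ll1\quad\text{for every fixed }q\ge1 .
\end{equation}

Set $e=(g-\bar wu)/\bar u$ and $z=1-u/\bar u$. Then $(w-\bar w)(1-z)=e$, and hence
\begin{equation}\label{eq:expansion}
w-\bar w=e+(w-\bar w)z=e+ez+ez^2+(w-\bar w)z^3 .
\end{equation}
Write $e_j=\EE'\hat e_j=(K_{h_j}g-\bar wK_{h_j}u)/\bar u$ for $j\ge0$, and $e_{-1}=0$. The identity $g-\bar wu=(g-\bar g)-\bar w(u-\bar u)$ and Lemma~\ref{lem:kernel} give
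\begin{equation}\label{eq:sizes}
|e|+|z|+|w-\bar w|\le\e\Lambda,\qquad |e_j-e|+|\EE'\hat z_{l,j}-z|\le h_j^\alpha\Lambda\quad(j\ge0).
\end{equation}

Say that a random function $Z$ on $\XX$ has \emph{type} $(\mu,v,H)$, where $0<H\le1$, if for all $x,x'\in\XX$,
\begin{equation}\label{eq:type}
|\EE'Z(x)|\le\mu\Lambda(x),\qquad
|\Cov'\{Z(x),Z(x')\}|\le\frac vn\Lambda(x)\Lambda(x')\big(1+H^{-p}\ind_{\{|x-x'|\le C_0H\}}\big).
\end{equation}
By Lemma~\ref{lem:kernel}, if $h,h'\in[H,2H]\cap(0,1]$, then
\[
\EE|K_h(x,X)|\ll1,\qquad \EE|K_h(x,X)K_{h'}(x',X)|\ll H^{-p}\ind_{\{|x-x'|\le C_0H\}}.
\]
By Lemma~\ref{lem:dirichlet}, $\EE[\kappa_{b'}(Y)\mid X]\ll1$ and $\EE[\kappa_{b'}(Y)^2\mid X]\ll(b')^{-d/2}$. Together with \eqref{eq:sizes}, and after enlarging $C_0$, these bounds give the following types:
\begin{equation}\label{eq:types}
Z_{l,j}:\ (h_j^\alpha,1,h_j)\ \ (1\le l\le3),\qquad \hat e_J:\ (\e,1,h_J),\qquad \hat m_{h,b'}:\ (1,(b')^{-d/2},h).
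\end{equation}

\emph{Step 2: the bandwidths.}
Let $m_{b'}(x)=u(x)\int\kappa_{b'}(y)f(y\mid x)\rd y$, so that $\EE'\hat m_{h,b'}=K_hm_{b'}$. Since $\kappa_{b'}$ is a probability density and $\beta\le\alpha$, we have $|m_{b'}|_\beta\ll1$. Lemmas~\ref{lem:dirichlet} and~\ref{lem:kernel} therefore give, for $h,\ell\in(0,1]$ and $b'=\max(b,\ell^2)$,
\begin{equation}\label{eq:m}
|m_{b'}-m_b|_0\ll\ell^\lambda,\qquad |K_hm_{b'}-m_{b'}|_0\ll h^\beta .
\end{equation}
Indeed, the first difference vanishes if $b'=b$. Otherwise $b<b'=\ell^2$, and both of its terms are within $\OO(\ell^\lambda)$ of $u(x)f(s\mid x)$.

Put
\begin{equation}\label{eq:pbar}
\bar p=\gamma\bar D-d\beta/\lambda=\alpha\bar D+\beta(\bar D-d/\lambda)\ge p .
\end{equation}
Because $\bar D-d/\lambda\ge1$, we have $\bar p-d\vartheta=\gamma(\bar D-d/\lambda)-\gamma/2\ge\gamma/2$. Also $\lambda\vartheta-\alpha=\lambda\gamma/(2d)$. If $J\ge1$, then $2^{-\gamma}\Delta<h_J^\gamma\le\Delta$. Hence, for $1\le j\le J$,
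\begin{align}
h_j^\alpha\ell_j^\lambda&=h_J^\gamma\,2^{-(\lambda\vartheta-\alpha)(J-j)}\le\Delta\,2^{-\lambda\gamma(J-j)/(2d)},\label{eq:ladder1}\\
n^{-2}h_j^{-p}b_j^{-d/2}&\le n^{-2}h_j^{-\bar p}\ell_j^{-d}=n^{-2}h_J^{-\gamma\bar D}\,2^{-(\bar p-d\vartheta)(J-j)}\ll\Delta^2\,2^{-\gamma(J-j)/2}.\label{eq:ladder2}
\end{align}
For $j=0$, the left side of \eqref{eq:ladder2} is $\OO(\e^2r_n^2)$ by \eqref{eq:basic}. Consequently, for every $J\ge0$,
\begin{equation}\label{eq:ladder3}
\sum_{j=0}^J\big(n^{-2}h_j^{-p}b_j^{-d/2}\big)^{1/2}\ll\Delta+\e r_n .
\end{equation}

\emph{Step 3: the conditional mean.}
In this step, $U\approx V$ means $|U-V|\ll\Delta\int_\XX\Lambda^4$. By \eqref{eq:Lambda}, this implies $\|U-V\|_2\ll\Delta$. The MAR condition, \eqref{eq:m} and \eqref{eq:ladder1} give
\begin{equation}\label{eq:mean01}
\EE'(T_0-\widetilde T)=-\int m_b(w-\bar w),\qquad
\EE'T_1=\sum_{j=0}^J\int m_{b_j}(e_j-e_{j-1})\approx\int m_be_J .
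\end{equation}

Suppose first that $\beta=0$. Then $h_J^\alpha\le\Delta$ and $\e^2=\rho_n\le\Delta$. By \eqref{eq:sizes} and the first identity in \eqref{eq:expansion}, $\int m_be_J\approx\int m_be\approx\int m_b(w-\bar w)$. Thus $\EE'(T-\widetilde T)\approx0$.

Now suppose that $\beta>0$. By \eqref{eq:m}, $|K_{h_J}m_{b_J}-m_b|_0\ll h_J^\beta$; this also holds for $J=0$, where $b_J=b$. The folds are independent, so
\begin{equation}\label{eq:mean2}
\EE'T_2=\int(e-e_J)K_{h_J}m_{b_J}\approx\int m_b(e-e_J).
\end{equation}
For $k\in\{2,3\}$, \eqref{eq:sizes} and \eqref{eq:types} give the absolutely convergent expansion
\[
ez^{k-1}=\sum_{\mathbf j}\prod_{l=1}^k\EE'Z_{l,j_l},\qquad \Big|\prod_{l=1}^k\EE'Z_{l,j_l}\Big|\le a_1\cdots a_k\,\Lambda^k .
\]
At most $(i+1)^2$ vectors have $j_1+\dots+j_k=i$, and for them $a_1\cdots a_k=\e^k2^{-\alpha i}$. The least $i$ with $\e^k2^{-\alpha i}\le\Delta'$ is $\OO(\log n)$. It follows that
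\begin{equation}\label{eq:count}
|\mathcal J_k|\ll(\log n)^3,\qquad \sum_{\mathbf j\notin\mathcal J_k}a_1\cdots a_k\ll\Delta'(\log n)^2 .
\end{equation}
For $\mathbf j\in\mathcal J_k$, \eqref{eq:m} gives $|\EE'Z_{0,\mathbf j}-m_b|_0\ll a_0$, and $a_0a_1\cdots a_k=\Delta'$. Hence
\begin{equation}\label{eq:mean3}
\EE'T_3\approx\int m_b(ez+ez^2).
\end{equation}
Since $0<\beta\le\alpha$, we have
\begin{equation}\label{eq:slack}
p/(2\alpha)\le p/\gamma<\bar D,
\end{equation}
and so $\e^4=n^{-2/\{1+p/(2\alpha)\}}\le\Delta$. Adding \eqref{eq:mean01}, \eqref{eq:mean2} and \eqref{eq:mean3}, and using \eqref{eq:expansion}, we obtain
\[
\EE'(T-\widetilde T)\approx-\int m_b(w-\bar w)z^3\approx0 .
\]
In both cases, $\|\EE'(T-\widetilde T)\|_2\ll\Delta$.

\emph{Step 4: the variances of $T_0-\widetilde T$, $T_1$ and $T_2$.}
By \eqref{eq:Lambda} and \eqref{eq:sizes},
\[
N(T_0-\widetilde T)^2\ll n^{-1}\EE\big[(\bar w-w)(X)^2\kappa_b(Y)^2\big]\ll\e^2n^{-1}b^{-d/2}\ll\e^2r_n^2,
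\]
where $(X,Y)$ is independent of the pilot. Apply Lemma~\ref{lem:variance}(ii) to the $j$th summand of $T_1$, with $\xi=\delta\kappa_{b_j}(Y)$, $\mu_0=1$ and $v_0=b_j^{-d/2}$. Since $b_j\ge b$ and $h_j^\alpha\le\e$, the value of $N^2$ for this summand is
\begin{equation}\label{eq:level}
\OO\big(\e^2r_n^2+n^{-1}+n^{-2}h_j^{-p}b_j^{-d/2}\big).
\end{equation}
The two parts of $T_2$ obey the same bound with $j=J$. For the first, use Lemma~\ref{lem:variance}(ii) with $\xi=\{1-\bar w(X)\delta\}/\bar u(X)$; since $\EE'[\xi\mid X]=e(X)/g(X)$, one can take $\mu_0=\e$ and $v_0=1$. For the second, use Lemma~\ref{lem:variance}(i) and \eqref{eq:types}. By \eqref{eq:ladder3}, the total contribution of these terms to $N(T-\widetilde T)$ is
\begin{equation}\label{eq:total}
\OO\{\Delta+L_n(\e r_n+n^{-1/2})\}.
\end{equation}

\emph{Step 5: the variance of $T_3$, for $\beta>0$.}
Fix $k\in\{2,3\}$ and $\mathbf j\in\mathcal J_k$. The $k+1$ factors of the corresponding term use different folds. Their types $(\mu_l,v_l,H_l)$ satisfy
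\[
\mu_0=1,\quad v_0=\min(b^{-d/2},a_0^{-d/\lambda}),\quad H_0^\beta=a_0;\qquad
\mu_l=H_l^\alpha=a_l\le\e,\quad v_l=1\quad(l\ge1).
\]
All the $a_l$ are at most $1$, so the product of any subfamily of them is at least $\Delta'$. We bound the quantities $V_S$ of Lemma~\ref{lem:variance}(i). For singletons, $V_{\{0\}}\ll\e^2r_n^2$ and $V_{\{l\}}\le n^{-1}$ for $l\ge1$.

Let $|S|\ge2$. Choose $i\in S\setminus\{0\}$ with $a_i$ minimal. Let $i'=0$ if $0\in S$, and let $i'$ be any other element of $S$ otherwise. Then
\[
V_S\le n^{-2}W\prod_{l\in S\setminus\{i,i'\}}(nH_l^p)^{-1}\prod_{l\notin S}\mu_l^2,\qquad W=v_{i'}\max(H_i,H_{i'})^{-p}.
\]
If $i'=0$, then \eqref{eq:pbar} gives
\[
W\le a_0^{-d/\lambda}H_i^{-\alpha\bar D}H_0^{-\beta(\bar D-d/\lambda)}=(a_ia_0)^{-\bar D}.
\]
If $i'\ne0$, then $W\le(a_ia_{i'})^{-p/(2\alpha)}\le(a_ia_{i'})^{-\bar D}$ by \eqref{eq:slack}. For $l\in S\setminus\{i,i'\}$, we have $a_l^2\ge a_la_i\ge\Delta'$. Hence \eqref{eq:slack} and \eqref{eq:basic} give
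\[
(nH_l^p)^{-1}\le n^{-1}a_l^{-2\bar D}\le n^{-1}(\Delta')^{-\bar D/2}a_l^{-\bar D}\le L_n\Delta\,a_l^{-\bar D}.
\]
Multiplying these bounds, we get
\[
V_S\le L_n\,n^{-2}(\Delta')^{-\bar D}\Delta^{|S|-2}\prod_{l\notin S}\mu_l^2\le L_n\Delta^{|S|}\prod_{l\notin S}\mu_l^2 .
\]
There are three cases.
\begin{itemize}[itemsep=0pt]
\item If $|S|\ge3$, then $V_S\le L_n\Delta^3$.
\item If $S=\{0,i\}$, then some $l\ge1$ lies outside $S$, because $k\ge2$. Thus $V_S\le L_n\Delta^2\e^2$.
\item If $|S|=2$ and $0\notin S$, the sharper bound on $W$ gives $V_S\le n^{-2}(\Delta')^{-p/(2\alpha)}\le L_n\Delta^{2+\bar D-p/(2\alpha)}$.
\end{itemize}
By the strict inequality in \eqref{eq:slack}, in each case $V_S\ll\Delta^2n^{-\eta'}$ for a fixed $\eta'>0$. Summing over the $\OO\{(\log n)^3\}$ vectors $\mathbf j$ shows that $N(T_3)$ also has the bound \eqref{eq:total}.

By \eqref{eq:split}, we conclude that $\|T-\widetilde T\|_2\ll\Delta+L_n(\e r_n+n^{-1/2})$. Finally, $\Delta=\max(\rho_n,n^{-2/(d+3)})$, and each of $n^{-2/(d+3)}$, $\e r_n$ and $n^{-1/2}$ is smaller than $r_n$ by a power of $n$. \qed

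\subsection{Proof of Theorem~\ref{thm:clt}}

If $p<p^\star$, Proposition~\ref{prop:distance} gives $\|\hat f_{n,b}(s)-\widetilde f_{n,b}(s)\|_2=\oo(r_n)$. Since $n^{1/2}b^{d/4}\asymp r_n^{-1}$, the limit \eqref{eq:clt} follows from Proposition~\ref{prop:pseudo} and Slutsky's lemma.

For $\beta=0$, the terms in \eqref{eq:T01} evaluate the kernels only at sample points, so they can be computed from any cone field without knowing $\XX$. By Lemma~\ref{lem:cone}, the selected field equals a fixed admissible field with probability tending to one. On that event the two estimators coincide, so they have the same limit law. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $P_0$ be the distribution with $g\equiv g_0=1/|\XX|$, $\pi\equiv1/2$ and $f(y\mid x)\equiv d!$. Call a distribution \emph{flat} on a cube $Q\subset\XX$ if these three identities hold for $x\in Q$. Call it \emph{smooth} if $g$, $\pi$ and $f(\cdot\mid\cdot)$ have bounded derivatives of all orders. For distributions $P$ and $P^*$, define
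\begin{align*}
\dist(P,P^*)={}&|g-g^*|_\alpha+|\pi-\pi^*|_\alpha+|f-f^*|_2\\
&+\sup_x|f(\cdot\mid x)-f^*(\cdot\mid x)|_\lambda+\sup_y|f(y\mid\cdot)-f^*(y\mid\cdot)|_\beta .
\end{align*}
By the condition on $L$, there is an $\eta_0>0$ such that every distribution with $f\in C^2(\Sd)$ and $\dist(P,P_0)\le\eta_0$ belongs to $\cP$ and has $f(s)>0$.

Fix a smooth function $\chi$ supported in the unit ball of $\R^d$, with $\int\chi=0$ and $|\chi|\le\chi(0)=1$. Write $\chi_\ell(y)=\chi\{(y-s)/\ell\}$.

\emph{Part (i).}
The upper bound is Corollary~\ref{cor:mse}. For the lower bound $r_n$, compare $P_0$ with the distribution obtained by changing its conditional density to $d!\{1+t\ell^2\chi_\ell(y)\}$, where $\ell=r_n^{1/2}$. For small fixed $t$, this distribution lies in $\cP$. The chi-square divergence for one observation is $\OO(t^2\ell^{d+4})=\OO(t^2/n)$, so the two laws of the sample are within total variation $1/2$ if $t$ is small. The two values of $f(s)$ differ by $d!\,tr_n$, and Le Cam's two-point inequality gives a lower bound of order $r_n$.

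The rate $\rho_n$ matters only if $p\ge p^\star$. In that case the lower bound of order $\rho_n$ follows from Lemma~\ref{lem:mixtures}(a) and (c), applied to $P_0$ with $t$ small.

\emph{Part (ii).}
If $p<p^\star$, then $\hat f_{n,b}(s)$ satisfies \eqref{eq:equiv} by Proposition~\ref{prop:distance}. Let $p\ge p^\star$, and consider the distributions $P_{\sigma,\pm}$ of Lemma~\ref{lem:mixtures} built from $P_0$.

We first choose the constant $\ell_0$ in that lemma so that $\int\chi_\ell\kappa_b\ge1/2$ for large $n$. By Lemma~\ref{lem:dirichlet}, $|\int\chi_\ell\kappa_b-1|\le Cb^{1/2}/\ell$, with $C$ independent of $\ell_0$. If $\beta=0$, this tends to zero. If $\beta>0$, then $\beta/\lambda\le\gamma/2$ gives $\ell\ge\ell_0\rho_n^{1/2}\ge\ell_0r_n^{1/2}$, so a large $\ell_0$ suffices. Next fix $t$ so small that the lemma applies and all $P_{\sigma,\pm}$ lie in $\cP$.

The quantity $f^\circ_n=2n^{-1}\sum_i\delta_i\kappa_b(Y_i)$ is a statistic. Under $P_{\sigma,\pm}$, we have $w=2+2th^\alpha\Phi_\sigma$ and $u=g_0/2$. Therefore
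\[
\EE[\widetilde f_{n,b}(s)-f_n^\circ]=\pm\Theta_n\int\chi_\ell\kappa_b,\qquad
\Var\{\widetilde f_{n,b}(s)-f_n^\circ\}\ll h^{2\alpha}r_n^2=\oo(r_n^2),
\]
uniformly in $\sigma$, where $\Theta_n\asymp\rho_n\ge r_n$. If \eqref{eq:equiv} held, the sign of the statistic $\hat\theta_n-f_n^\circ$ would equal the sign $\pm$ with probability tending to one, uniformly in $\sigma$. This contradicts Lemma~\ref{lem:mixtures}(b).

\emph{Part (iii).}
We superpose perturbations at widely separated scales, as is usual for individual lower bounds \cite[Chapter~3]{Gyorfi2002}. Choose disjoint closed cubes $Q_1,Q_2,\ldots$ in $\XX$. Starting from $P_0$, $\eta_0$ and $n_0=0$, we construct smooth distributions $P_k$ that are flat on $Q_{k+1},Q_{k+2},\ldots$, with marginal densities $f_k$.

Apply Lemma~\ref{lem:mixtures} to $P_{k-1}$ and $Q_k$, with $t$ so small that all the perturbed distributions are within distance $\eta_{k-1}/2$ of $P_{k-1}$. Since $\tau_n\to0$, there is a large $n_k>n_{k-1}$ with $\Theta_{n_k}\ge2\tau_{n_k}\rho_{n_k}$. Part (c) of the lemma provides a perturbed distribution $P_k$ such that
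\[
\PP_{P_k}\big(|\hat\theta_{n_k}-f_k(s)|\ge2\tau_{n_k}\rho_{n_k}\big)\ge1/4 .
\]
Then choose $0<\eta_k\le\min(\eta_{k-1}/2,\tau_{n_k}\rho_{n_k})$ so small that, whenever $\dist(P,P_k)\le\eta_k$, the laws of $n_k$ observations under $P$ and $P_k$ are within total variation $1/8$.

The functions that define $P_k$ form Cauchy sequences in the norms appearing in $\dist$. Their limits define a distribution $P_\infty$, with marginal density $f_\infty$, such that
\[
\dist(P_\infty,P_k)\le\sum_{i\ge k}\eta_i/2\le\eta_k,\qquad k\ge0 .
\]
For smooth functions, $|\cdot|_2$ bounds the second derivatives. Hence $f_\infty\in C^2(\Sd)$, and if $\alpha=2$, the limits of $g$ and $\pi$ belong to $C^2(\XX)$. Thus $P_\infty\in\cP$ and $f_\infty(s)>0$. By the choice of $\eta_k$, for every $k\ge1$,
\[
\PP_{P_\infty}\big(|\hat\theta_{n_k}-f_\infty(s)|\ge\tau_{n_k}\rho_{n_k}\big)\ge1/4-1/8=1/8 .
\]
This proves the theorem. \qed

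\section{Technical lemmas}\label{sec:lemmas}

The first lemma collects known properties of the Dirichlet kernel; compare \cite{OuimetTolosana2022}.

\begin{lemma}\label{lem:dirichlet}
Uniformly in $b\in(0,1]$, we have $\int\kappa_b^2\le\sup\kappa_b\ll b^{-d/2}$ and
\[
\Big|\int\kappa_bF-F(s)\Big|\ll|F|_\tau\,b^{\tau/2},\qquad 1\le\tau\le2 .
\]
As $b\to0$, $\int\kappa_bf=f(s)+b\phi(s)+\oo(b)$ if $f\in C^2(\Sd)$, and $b^{d/2}\int\kappa_b^2G\to\psi(s)G(s)$ if $G$ is Lipschitz.
\end{lemma}

\begin{proof}
If $\xi$ has density $\kappa_b$, then
\[
\EE\xi_i=\frac{s_i+b}{1+(d+1)b},\qquad \Cov(\xi_i,\xi_j)=\frac{b\,\EE\xi_i\,(\ind_{\{i=j\}}-\EE\xi_j)}{1+(d+2)b},\qquad \EE|\xi-s|^4\ll b^2 .
\]
Taylor's formula gives the assertions about $\int\kappa_bF$ and $\int\kappa_bf$. The maximum of $\kappa_b$ is $\kappa_b(s)$. It is continuous in $b$, and by Stirling's formula it is asymptotic to $2^{d/2}b^{-d/2}\psi(s)$ as $b\to0$. The last assertion follows from the identity $\kappa_b^2=\{\kappa_b(s)^2/\kappa_{b/2}(s)\}\kappa_{b/2}$.
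\end{proof}

The next two lemmas concern the covariate kernels.

\begin{lemma}\label{lem:kernel}
For an admissible cone field, there is a constant $C$ such that, for all $x\in\XX$, $h\in(0,1]$ and $0\le\tau\le\alpha$,
\[
|K_h(x,x')|\le Ch^{-p}\ind_{\{|x-x'|\le Ch\}},\qquad |K_hF(x)-F(x)|\le C|F|_\tau h^\tau .
\]
\end{lemma}

\begin{proof}
The coefficients of $R_x$ are continuous functions of $\nu(x)$, which is bounded. This gives the first bound and the case $\tau=0$ of the second. For $\tau>0$, write $K_hF(x)=\int_{B_x}R_x(z)F(x+hz)\rd z$. The segment from $x$ to $x+hz$ lies in $\XX$. Hence $F(x+hz)$ differs by $\OO(|F|_\tau h^\tau)$ from its Taylor polynomial of degree $\lceil\tau\rceil-1$, whose integral against $R_x$ is $F(x)$.
\end{proof}

Call a cone field a \emph{candidate} if $\varrho$ is rational and $\nu$ is a constant rational vector on each half-open dyadic cube of some generation, this vector being zero on all but finitely many cubes. Fix an enumeration of the candidates. \emph{Accept} a candidate if every point of $\bigcup_{i\le n}\mathcal C(X_i)$ is within $n^{-1/(2p)}$ of some $X_j$. Select the first accepted candidate among the first $n$, or the first candidate if none of these is accepted.

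\begin{lemma}\label{lem:cone}
Under \ref{H1}--\ref{H2}, some candidate is admissible. With probability tending to one, the selected candidate is the first admissible one.
\end{lemma}

\begin{proof}
By \ref{H1}, each point of $\overline\XX$ has a neighborhood $U$ on which one rational center and one rational radius give $\mathcal C(x)\subseteq\XX$ for all $x\in U\cap\XX$. Take a finite subcover of $\overline\XX$, the smallest of its radii, and dyadic cubes whose diameter is below its Lebesgue number. This produces an admissible candidate.

Let $\tau=n^{-1/(2p)}$, and cover $\XX$ by $\OO(n^{1/2})$ balls of radius $\tau/2$ centered in $\XX$. Since an admissible field exists and $g\ge1/L$, each ball has probability at least a constant multiple of $n^{-1/2}$. With probability tending to one, every ball contains a sample point, and then every admissible candidate is accepted.

Now fix a candidate that is not admissible, and let $x\in\XX$ satisfy $\mathcal C(x)\not\subseteq\XX$. The set $\mathcal C(x)$ is open, and $\XX$ is the interior of $\overline\XX$. Therefore some point $x+z\in\mathcal C(x)$ is at a distance $2a>0$ from $\XX$. The points $x'\in\XX$ that lie in the same dyadic cube as $x$ and within $a$ of $x$ form a set of positive probability. For each of them, $x'+z$ belongs to $\mathcal C(x')$ and is at distance at least $a$ from $\XX$. So the candidate is rejected with probability tending to one. Only finitely many candidates precede the first admissible one, which completes the proof.
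\end{proof}

The fourth lemma uses the seminorm $N$ of \eqref{eq:split} and the types defined in \eqref{eq:type}.

\begin{lemma}\label{lem:variance}
\textup{(i)} Let $Z_0,\dots,Z_k$, with $k\le3$, be independent given the pilot and have types $(\mu_l,v_l,H_l)$. Then
\[
N\Big(\int_\XX\prod_{l=0}^kZ_l\Big)^2\ll\sum_{\emptyset\ne S\subseteq\{0,\dots,k\}}V_S,\qquad
V_S=\Big(\min_{l\in S}H_l^p\Big)\prod_{l\in S}\frac{v_l}{nH_l^p}\prod_{l\notin S}\mu_l^2 .
\]
\textup{(ii)} Let $l\le3$, and let $Z$ have type $(\mu,v,H)$ and be independent of the fold $I_l$ given the pilot. Let $\xi$ be a function of the pilot and of one observation, with $|\EE'[\xi\mid X]|\le\mu_0\Lambda(X)$ and $\EE'[\xi^2\mid X]\le v_0\Lambda(X)^2$. Then
\[
N\big(\Av_l[\xi Z(X)]\big)^2\ll n^{-1}(v_0\mu^2+v\mu_0^2)+n^{-2}v_0vH^{-p}.
\]
\end{lemma}

\begin{proof}
(i) By conditional independence, the conditional covariance of the products at $x$ and $x'$ is
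\[
\sum_{S\ne\emptyset}\ \prod_{l\in S}\Cov'\{Z_l(x),Z_l(x')\}\prod_{l\notin S}\EE'Z_l(x)\,\EE'Z_l(x').
\]
Insert \eqref{eq:type} and take expectations. The powers of $\Lambda$ contribute a constant, by \eqref{eq:Lambda}. For one $l\in S$ with minimal $H_l$, the factor $1+H_l^{-p}\ind_{\{|x-x'|\le C_0H_l\}}$ has a bounded integral over $\XX^2$. For every other $l\in S$, bound this factor by $2H_l^{-p}$.

(ii) Condition on $Z$ as well. The law of total variance gives
\[
\Var'\big(\Av_l[\xi Z(X)]\big)\ll\frac{v_0}{n}\int\Lambda(x)^2\,\EE'[Z(x)^2]\,g(x)\rd x+\Var'\Big(\int\EE'[\xi\mid X=x]\,Z(x)g(x)\rd x\Big).
\]
By \eqref{eq:type} and \eqref{eq:Lambda}, the expectations of the two terms are $\OO\{n^{-1}v_0(\mu^2+n^{-1}vH^{-p})\}$ and $\OO(n^{-1}v\mu_0^2)$.
\end{proof}

The last lemma supplies the alternatives for Theorem~\ref{thm:lower}, and it uses the notation of that proof. Let $p\ge p^\star$, and let $P$ be smooth and flat on a closed cube $Q\subset\XX$. Fix $\ell_0>0$; if $\beta=0$, take it smaller than the distance from $s$ to the boundary of $\Sd$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)^p$, with $\int\varphi=0$ and $|\varphi|\le1$. Put
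\[
h=\rho_n^{1/\gamma},\qquad \ell=\ell_0h^{\beta/\lambda}.
\]
Place in $Q$ a maximal grid of $M\asymp h^{-p}$ cells $x_k+[0,h)^p$, and let $\varphi_k(x)=\varphi\{(x-x_k)/h\}$. For $\sigma\in\{-1,1\}^M$, let $\Phi_\sigma=\sum_k\sigma_k\varphi_k$. For $0<t\le1/4$ and large $n$, define $P_{\sigma,\pm}$ by leaving $P$ unchanged for $x\notin Q$ and setting, for $x\in Q$,
\[
g=g_0(1+th^\alpha\Phi_\sigma),\qquad \pi=\frac1{2(1+th^\alpha\Phi_\sigma)},\qquad f(y\mid x)=d!\,\{1\pm th^\beta\Phi_\sigma(x)\chi_\ell(y)\}.
\]
These formulas define MAR distributions because $\int\varphi=\int\chi=0$. If $f_P$ is the marginal density under $P$, then the marginal density under $P_{\sigma,\pm}$ is
\begin{equation}\label{eq:Theta}
f_P\pm\Theta_n\chi_\ell,\qquad \Theta_n=g_0\,d!\,t^2\rho_n\,Mh^p\!\int\varphi^2\asymp t^2\rho_n .
\end{equation}

\begin{lemma}\label{lem:mixtures}
There are constants $C,t_0>0$ such that the following hold for every fixed $t\in(0,t_0]$ and all large $n$.
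\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item Each $P_{\sigma,\pm}$ is smooth, and $\dist(P_{\sigma,\pm},P)\le Ct$.
\item Let $\mathbb M_\pm$ be the law of the $n$ observations under $P_{\sigma,\pm}$, averaged uniformly over $\sigma$. The total variation distance between $\mathbb M_+$ and $\mathbb M_-$ is at most $1/2$.
\item For every estimator $\hat\theta_n$, we have $\PP(|\hat\theta_n-f(s)|\ge\Theta_n)\ge1/4$ under at least one $P_{\sigma,\pm}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $t$ or $\sigma$.

(a) By the chain rule, the derivatives of order $i$ of the changes in $g$ and $\pi$ are $\OO(th^{\alpha-i})$. Their $|\cdot|_\alpha$ norms are therefore $\OO(t)$. Similarly, $|\Phi_\sigma|_\beta\ll h^{-\beta}$ and $|\chi_\ell|_\tau\ll\ell^{-\tau}$ for $\tau\in\{\lambda,2\}$. The change in the conditional density thus has norm $\OO(t)$ in $x$ and norm $\OO(th^\beta\ell^{-\lambda})=\OO(t)$ in $y$. Finally, $|\Theta_n\chi_\ell|_2\ll t^2h^{\gamma-2\beta/\lambda}\ll t$, because $2\beta/\lambda\le\gamma$.

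(b) Under every $P_{\sigma,\pm}$, each cell has probability $\varpi=g_0h^p$. Condition on which cell, if any, contains each $X_i$. These labels have the same law under all $P_{\sigma,\pm}$. Given the labels, both mixtures are products over the cells, times a common factor for the observations outside the cells.

Since $g\pi=g_0/2$ on $Q$, an observation in cell $k$ has likelihood ratio $1+\sigma_k(A\pm B)$ with respect to $P$, where
\[
A=2th^\alpha(1-\delta)\varphi_k(X),\qquad B=th^\beta\delta\,\varphi_k(X)\chi_\ell(Y).
\]
Until \eqref{eq:cell}, expectations are taken under $P$, conditionally on the labels. We have $\EE A=\EE B=0$, $AB=0$ and $|A|+|B|\le1/2$. Moreover,
\[
\mathsf a:=\EE A^2\ll t^2h^{2\alpha},\qquad \mathsf b:=\EE B^2\ll t^2h^{2\beta}\ell^d .
\]
If the cell contains $m$ observations, its two mixture likelihood ratios are
\[
\mathcal L_\pm=\frac12\sum_{\sigma_k=\pm1}\ \prod_{i=1}^m\{1+\sigma_k(A_i\pm B_i)\}\ge2^{-m}.
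\]
With $F(x)=(1+x)^m$, independence gives
\begin{align*}
\EE(\mathcal L_+-\mathcal L_-)^2&=F(\mathsf a+\mathsf b)+F(-\mathsf a-\mathsf b)-F(\mathsf a-\mathsf b)-F(\mathsf b-\mathsf a)\\
&=\int_{-\mathsf a}^{\mathsf a}\int_{-\mathsf b}^{\mathsf b}F''(x+x')\rd x'\rd x\le4\mathsf a\mathsf b\,m(m-1)2^{m-2}.
\end{align*}
Using the lower bound on $\mathcal L_\pm$, we obtain
\begin{equation}\label{eq:cell}
\EE\big(\mathcal L_+^{1/2}-\mathcal L_-^{1/2}\big)^2\le4\mathsf a\mathsf b\,m(m-1)4^{m-2}.
\end{equation}
The count $m$ is binomial with parameters $n$ and $\varpi$, so the mean of $m(m-1)4^{m-2}$ is
\[
n(n-1)\varpi^2(1+3\varpi)^{n-2}\le n^2\varpi^2\exp(3n\varpi).
\]
By the choice of $h$, we have $n^2h^{p+2\gamma+d\beta/\lambda}=1$. Also $p\ge p^\star\ge2\gamma+d\beta/\lambda$, and therefore $nh^p\le1$. Squared Hellinger distance is subadditive over products. Summing \eqref{eq:cell} over the cells and averaging over the labels, the squared Hellinger distance between $\mathbb M_+$ and $\mathbb M_-$ is thus
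\[
\OO(M\mathsf a\mathsf b\,n^2h^{2p})=\OO(t^4n^2h^{p+2\gamma+d\beta/\lambda})=\OO(t^4).
\]
Total variation is bounded by Hellinger distance, which proves (b) for small $t_0$.

(c) By (b), $\mathbb M_-\{\hat\theta_n\ge f_P(s)\}+\mathbb M_+\{\hat\theta_n<f_P(s)\}\ge1/2$. One of these two probabilities is at least $1/4$, and the same is then true under some component of that mixture. By \eqref{eq:Theta}, the estimation error on the event in question is at least $\Theta_n$.
\end{proof}

\appendix
\section{List of acronyms}

\begin{tabular}{ll}
IPW & inverse probability weighted\\
KDE & kernel density estimator\\
MAR & missing at random
\end{tabular}

\end{document}
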